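\documentclass{article}

\usepackage{url,amssymb,amsmath,amsthm,parskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Truthful Volatility Signals as Pigouvian Tolls\\ for Slightly Fluctuating Power-Law Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Epperlein and Mare\v{c}ek proposed broadcasting the smoothed cost and volatility of each resource to a Markovian population of risk-averse agents, and asked when the outcome is socially optimal. We show that the volatility can tune itself to the Pigouvian toll. We work in the limit where the population fluctuates little, risk aversion is a small multiple of the inverse size of the fluctuations, and volatility is smoothed slowly. Consider any network with smooth, convex costs of positive slope, in which large classes of agents choose between a fixed route and an outside option of generic cost. If risk attitudes follow a power law with a large exponent $\gamma$ and costs are smoothed with parameter $(\gamma-1)/(\gamma+1)$, then from every initial condition the loads concentrate near the social optimum. For two resources with well-separated slopes, we identify the limit for general populations, under a single-crossing condition. When one of the two costs is constant, this limit is optimal for all convex costs satisfying that condition if and only if the population follows the matching power law.
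\end{abstract}

\section{Introduction}\label{sec:intro}

Whoever uses a congested resource raises its cost for everybody else. The classical remedy is the Pigouvian toll $y\,c'(y)$, where $y$ is the load and $c$ the cost function. Levying it takes the power to charge and a knowledge of $c'$, and the operator of a road or a shared facility may have neither. The operator can, however, publish statistics of past costs. This paper shows that, for suitable populations, two truthfully published statistics can do the work of the toll.

The statistics are those of Epperlein and Mare\v{c}ek~\cite{EM}: an exponentially smoothed cost, and an exponentially smoothed absolute deviation from it. Each agent weighs the two according to its attitude to risk, and the population follows a Markov chain. The conclusion of~\cite{EM} poses the problem of bounding the concentration of the long-run distribution and of finding conditions under which it is centred at the social optimum.

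We answer both questions in an asymptotic regime. The population fluctuates by a small amount $\sigma$, the weight on volatility is of order $\eps/\sigma$, and the volatility has a memory much longer than $1/\sigma$. By themselves, the fluctuations would command a risk premium of order $\eps$. We let $\sigma\to0$ and then $\eps\to0$, and find that the premium does not vanish. We treat two settings.
\begin{itemize}
\item In a \emph{network}, each agent chooses between its own route and an outside option. We assume convex costs of positive slope, generic outside costs, classes large enough to congest their routes, and fluctuations that reach every resource. Let risk attitudes have distribution function $\theta^\gamma$ with $\gamma\ge\eps^{-4}$, and let costs be smoothed with parameter $(\gamma-1)/(\gamma+1)$. Then the social cost comes within $O(\eps)$ of the optimum, and the premium on \emph{every} resource approaches its Pigouvian toll (Theorem~\ref{thm:main}). The signalling rule uses neither the cost functions, nor the routes, nor the loads.
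\item For a choice between \emph{two resources} with well-separated slopes, the load concentrates near the zero of an explicit function, provided that this zero is unique and simple (Theorem~\ref{thm:two}). This yields necessary and sufficient conditions for optimality, which single out the power laws (Corollary~\ref{cor:opt}).
\end{itemize}

The mechanism is as follows. When the reported volatility is low, agents react alike, the loop overshoots, and the volatility rises. When it is high, the loop is stable and the report decays. The system thus settles next to the boundary of stability, where the fluctuations of the population are strongly amplified. There the vector $w$ of premiums is nearly fixed by the gain matrix $H$ of the loop. For our power-law populations, on the other hand, $Hw$ is nearly the vector of Pigouvian tolls.

Section~\ref{sec:mod} describes the model. Section~\ref{sec:avg} reduces its long-run behaviour to a differential equation on the stable region, and Section~\ref{sec:main} uses this equation to prove the main results. Section~\ref{sec:ill} works out an example, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} lists what remains open. Two auxiliary lemmas are proved in Appendix~\ref{sec:app}.

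\section{The Model}\label{sec:mod}

The signals, the policies and the Markovian population are those of~\cite{EM}. The two-resource setting is a special case of the model there. The network setting uses fixed routes, as in~\cite{KMT}.

\subsection{Resources}

There are $M$ resources with $C^2$ cost functions $c_m:[0,\infty)\to[0,\infty)$. The load $y_t^m$ is the mass of agents using resource $m$ at time $t$. Agents may be infinitesimal or have mass $1/N$ each. We write $c(y)$ for the vector of costs. Absolute values and inequalities of vectors are entrywise, and $\norm{\cdot}$ is the 1-norm.

\subsection{Central Authority and Signalling Scheme}

Starting from arbitrary $u_0,v_0\ge0$, the authority broadcasts $u_t,v_t\in\reals^M$, where
\begin{equation}\label{eq:uv}
u_{t+1}=q_1u_t+(1-q_1)c(y_t),\qquad v_{t+1}=q_2v_t+(1-q_2)\,|c(y_t)-u_t|,
\end{equation}
with $q_1\in[0,1)$ and $q_2\in(0,1)$. We abbreviate
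\[
q=q_1,\qquad \delta=1-q_2,\qquad \kappa=\frac{1-q}{1+q},\qquad e_t=c(y_t)-u_t .
\]

\subsection{Agents and their Policies}

An agent with policy $\omega$ takes the option minimising $\omega u+(1-\omega)v$. We write $\omega=1/(1+\Lambda\theta)$, where $\theta\in[0,1]$ is the agent's \emph{risk attitude} and $\Lambda$ is a common scale. The agent then minimises $u+\theta w$, where $w_t=\Lambda v_t$ is the vector of \emph{premiums}.

\paragraph{Networks.} There are finitely many classes $r$, each with a route, which is a non-empty set of resources. Let $R_{mr}=1$ if $m$ lies on route $r$, and $R_{mr}=0$ otherwise. Class $r$ has nominal mass $d_r>0$ and an outside option of constant cost $b_r>0$ and zero volatility. Put $U=R^Tu$ and $W=R^Tw$. An agent of class $r$ takes its route if and only if $U_r+\theta W_r\le b_r$. Let $x_t$ be the vector of the masses that do so. The social cost is
\[
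S(x)=\sum_m (Rx)_m\,c_m\bigl((Rx)_m\bigr)+\sum_r b_r(d_r-x_r).
\]
Let $x^*$ minimise $S$ over $0\le x\le d$, and put $y^*=Rx^*$. We assume:
\begin{itemize}
\item[(N1)] $c_m'>0$ and $c_m''\ge0$ for all $m$.
\item[(N2)] Each class can congest its route: $\sum_mR_{mr}c_m(d_r)>b_r$.
\item[(N3)] $b\cdot z\neq0$ for every non-zero $z\in\ker R$ of inclusion-minimal support.
\end{itemize}
For any $R$, condition (N3) excludes only finitely many hyperplanes of vectors $b$. It is void if the columns of $R$ are linearly independent. By (N1), $y^*$ is unique.

\paragraph{Two resources.} A unit mass of agents chooses between two resources, with ties going to the first. Thus $y_t=(x_t,1-x_t)$ and $S(x)=xc_1(x)+(1-x)c_2(1-x)$. Put $\Delta(x)=c_1(x)-c_2(1-x)$ and $V=w^1-w^2$. We assume:
\begin{itemize}
\item[(T1)] $\Delta(0)<0<\Delta(1)$, and on $[0,1]$ we have $c_2'\ge0$ and $\max c_2'<\kappa\min c_1'$.
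\end{itemize}

\subsubsection{Population Dynamics}

The population at time $t$ has index $j_t\in\{1,\dots,K\}$. The indices form a Markov chain with a fixed transition matrix $P$, whose smallest entry $p$ is positive. The populations differ by an amount of order $\sigma$, as follows. All error terms are uniform in $\theta\in[0,1]$.
\begin{itemize}
\item[(N4)] In a network, the mass of class $r$ with attitude at most $\theta$ in population $j$ is $d_r\theta^\gamma+\sigma h_{j,r}(\theta)+o(\sigma)$, where $h_{j,r}$ is continuous and $h_{j,r}(0)=0$. Population $j$ also brings a background load $\sigma\ell_j\ge0$ of agents who ignore the signal. One population is larger than another: $h_{1,r}\ge h_{2,r}$ for all $r$, and $\ell_1^m>\ell_2^m$ for all $m$.
\item[(T2)] For two resources, the mass with attitude at most $\theta$ in population $j$ is $F(\theta)+\sigma h_j(\theta)+o(\sigma)$. Here $F\in C^1[0,1]\cap C^2(0,1)$, $F(0)=0$, $F(1)=1$, and $f=F'>0$ on $(0,1)$. The $h_j$ are continuous, and at no $\theta\in(0,1)$ are they all equal.
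\end{itemize}
Agents of mass $1/N$ are covered when $N\sigma\to\infty$, as rounding falls into the error term. In networks we always take $\gamma\ge3$ and
\begin{equation}\label{eq:tune}
q_1=\frac{\gamma-1}{\gamma+1},\qquad\text{that is,}\qquad\kappa\gamma=1 .
\end{equation}

For fixed $\eps\in(0,1]$, and fixed $\gamma$ in networks, we study the regime
\begin{equation}\label{eq:regime}
\sigma\to0,\qquad \Lambda=\eps/\sigma,\qquad \delta=o(\sigma).
\end{equation}
A property of the state holds \emph{in the long run} if, in this regime,
\[
\lim_{\sigma\to0}\ \sup_{u_0,v_0,j_0}\ \limsup_{t\to\infty}\ \prob(\text{the property fails at time }t)=0 .
\]
Unless stated otherwise, constants $C$ and those implied by $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend on the fixed data, but not on $\sigma$, $\delta$, $\eps$ or $\gamma$. We always take $\sigma$ small in terms of $\eps$ and $\gamma$.

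\section{Averaging at the Edge of Stability}\label{sec:avg}

This section treats both settings at once.

\subsection{Frozen Premiums}

Let $Y(u,w)$ be the load that the nominal population ($\sigma=0$) would produce, so that $y_t=Y(u_t,w_t)+O(\sigma)$. Fix $w$ with positive entries in a network, or with $V>0$ for two resources. Then $u=c(Y(u,w))$ has exactly one solution $u(w)$, which we call the \emph{frozen equilibrium}. We write $x(w)$ for the corresponding value of $x$.

Indeed, in a network $x_r=d_r\theta_r^\gamma$, where $\theta_r$ is $(b_r-U_r)/W_r$ truncated to $[0,1]$. With $u=c(Rx)$, these are the optimality conditions for the strictly convex function
\[
\sum_m\int_0^{(Rx)_m}c_m(z)\,dz+\sum_r\int_0^{x_r}\bigl(W_r(z/d_r)^{1/\gamma}-b_r\bigr)\,dz
\]
on $0\le x\le d$. By (N2), all $\theta_r<1$ at the solution. For two resources, $x=F(\theta)$, where $\theta\in(0,1)$ is the unique root of $\Delta(F(\theta))+\theta V=0$. In both cases $Y$ is $C^1$ near $(u(w),w)$.

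At the frozen equilibrium, put $Q=\diag(c_m'(y^m))$ and define
\begin{align*}
\text{networks:}\quad& D=\diag(k_r),\quad k_r=d_r\theta_r^{\gamma-1}/W_r,\quad \xi_j=\ell_j+R\,\bigl(h_{j,r}(\theta_r)\bigr)_r;\\
\text{two resources:}\quad& R=(1,-1)^T,\quad D=\kappa f(\theta)/V,\quad \xi_j=h_j(\theta)R .
\end{align*}
Population $j$ shifts the load by $\sigma\xi_j+o(\sigma)$. Further, put
\[
A=R^TQR,\qquad H=-\kappa\,Q\,\partial_uY=QRDR^T,\qquad J=qI-(1+q)H .
\]
The \emph{gain matrix} $H$ has the same non-zero eigenvalues as $D^{1/2}AD^{1/2}$, so its spectrum is real and non-negative. Let $\nu(w)$ be its largest eigenvalue. Then $J$ has spectral radius less than one exactly when $\nu<1$. All these objects are continuous in $w$.

The premiums are confined to a compact set on which these definitions apply.

\begin{lemma}\label{lem:conf}
There are constants $\bar w$ and $C$ with the following property. Let $\W$ be the set of $w\ge0$ with $\norm{w}\le\bar w$ and with $\min_mw^m\ge\eps/C$ (networks) or $V\ge\eps/C$ (two resources). For small $\sigma$ and any initial condition, there is a deterministic $t_0$ such that for all $t\ge t_0$,
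\[
\norm{w_t}\le\bar w\ \text{ surely},\qquad \prob(w_t\notin\W)\le Ce^{-1/(C\delta)} .
\]
\end{lemma}

Put $a_t=e_t/\sigma$. By \eqref{eq:uv} and \eqref{eq:regime},
\begin{equation}\label{eq:slow}
w_{t+1}=w_t+\delta\,(\eps|a_t|-w_t).
\end{equation}
Moreover, uniformly for $w_t\in\W$ and $a_t$ in any fixed bounded set,
\begin{equation}\label{eq:fast}
a_{t+1}=Ja_t+Q(\xi_{j_{t+1}}-\xi_{j_t})+o(1)\qquad(\sigma\to0),
\end{equation}
with coefficients evaluated at $w_t$. To see this, note that $c(Y(u_t,w_t))-u_t\to0$, so $u_t=u(w_t)+o(1)$ by compactness and uniqueness. In one step, $u$ moves by $(1-q)\sigma a_t$ and $w$ by $o(\sigma)$. Now expand the last two terms of the identity
\begin{equation}\label{eq:e}
e_{t+1}=qe_t+c(y_{t+1})-c(y_t)
\end{equation}
to first order, and use $(1-q)/\kappa=1+q$.

\subsection{Amplification of Fluctuations}

For a function $\chi$ on $\{1,\dots,K\}$, let $\osc\chi=\max\chi-\min\chi$.

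\begin{lemma}\label{lem:sum}
Let $X=z_0+\sum_{i=1}^nz_i\chi(j_i)$ with real $z_i$, and let $\Sigma^2=\sum_{i=1}^nz_i^2$. For every initial state $j_0$, and with constants depending only on $P$,
\[
\E|X|\gtrsim\Sigma\osc\chi,\qquad \Var X\lesssim(\Sigma\osc\chi)^2 .
\]
\end{lemma}

When $\nu(w)<1$, take a two-sided stationary version of the chain and define
\[
a(w)=\sum_{i\ge0}J^iQ(\xi_{j_{-i}}-\xi_{j_{-i-1}}),\qquad \alpha(w)=\eps\,\E|a(w)| .
\]
The function $\alpha$ is continuous on $\W\cap\{\nu<1\}$. Let $\psi$ be a left eigenvector of $H$ with eigenvalue $\lambda$, and put $\chi_\psi(j)=\psi\cdot Q\xi_j$ and $\varrho=q-(1+q)\lambda$. Then $\psi\cdot a(w)$ has mean zero and is a combination of the $\chi_\psi(j_{-i})$ with coefficients $1,\ \varrho-1,\ \varrho(\varrho-1),\dots$. Their squares sum to $2/((1+q)(1-\lambda))$. Lemma~\ref{lem:sum}, applied to truncations, gives
\begin{equation}\label{eq:amp}
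\E|\psi\cdot a(w)|\ \asymp\ \bigl(\E|\psi\cdot a(w)|^2\bigr)^{1/2}\ \asymp\ \frac{\osc\chi_\psi}{\sqrt{1-\lambda}} .
\end{equation}

Whatever the value of $\nu$, the population excites the top mode:
\begin{equation}\label{eq:excite}
\text{there is a left eigenvector $\psi$ for $\nu$ with $\osc\chi_\psi>0$.}
\end{equation}
For two resources, take $\psi=R$, so that $\chi_\psi(j)=\Delta'(x)h_j(\theta)$. In a network, $H$ has non-negative entries and hence a right eigenvector $\phi\ge0$ for $\nu$. For any such $\phi$, the vector $\psi=Q^{-1}\phi$ is a left eigenvector, and $\osc\chi_\psi\ge\phi\cdot(\xi_1-\xi_2)\gtrsim\norm{\phi}$ by (N4).

\subsection{The Averaged Equation}

Equation \eqref{eq:slow} suggests that, in the time $\delta t$, the premiums follow
\begin{equation}\label{eq:ode}
\dot w=\alpha(w)-w .
\end{equation}
Call a solution of \eqref{eq:ode} \emph{admissible} if it takes values in $\W\cap\{\nu<1\}$. The next result shows that only admissible solutions matter. We never have to describe the large oscillations that may occur elsewhere.

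\begin{proposition}\label{prop:avg}
Fix $\eps$, and in networks $\gamma$. Suppose that:
\begin{itemize}
\item[(i)] for each $\nu_1<1$ there is $\nu_2\in[\nu_1,1)$ such that admissible solutions starting in $\{\nu\le\nu_1\}$ remain in $\{\nu\le\nu_2\}$;
\item[(ii)] there are a closed set $Z$ and a time $T$ such that admissible solutions lie in $Z$ from time $T$ on.
\end{itemize}
Then for every $\eta>0$, in the long run $w_t\in\W$, $\dist(w_t,Z)\le\eta$ and $\norm{x_t-x(w_t)}\le\eta$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $\eps$ and $\gamma$. Take any sequence $\sigma\to0$, with any initial conditions and any times $t\ge t_0+(T+3)/\delta$. It suffices to find a subsequence along which the probability of failure at time $t$ tends to zero.

Let $\vartheta$ be uniform on the $\lfloor1/\delta\rfloor$ integers preceding $t-\lceil T/\delta\rceil$, independently of the chain. By Lemma~\ref{lem:conf} and a union bound, with probability tending to one the premiums lie in $\W$ throughout $[\vartheta,t]$.

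\underline{Step 1:} \emph{At time $\vartheta$ the loop is stable.}
Summing \eqref{eq:slow} over $\lfloor1/\delta\rfloor$ consecutive times after $t_0$ gives $\delta\eps\sum_i\norm{a_i}\le2\bar w$. Hence $\E\norm{a_{\vartheta+n}}\le4\bar w/\eps$ for every $n\ge0$. Along a subsequence, $(w_\vartheta,(a_{\vartheta+n},j_{\vartheta+n})_{n\ge0})$ therefore converges in distribution, say to $(w,(a_n,j_n)_{n\ge0})$.

In the limit, $w\in\W$ and $\sup_n\E\norm{a_n}<\infty$. Equation \eqref{eq:fast} holds without error, with coefficients evaluated at $w$. Given $(w,a_0,j_0)$, the $j_n$ form a Markov chain with matrix $P$ started at $j_0$, because this is so before the limit.

Condition on $(w,a_0,j_0)$ with $\nu(w)\ge1$, and take $\psi$ from \eqref{eq:excite}. Then $\varrho=q-(1+q)\nu\le-1$ and
\[
\psi\cdot a_n=\varrho^n\psi\cdot a_0+\sum_{i=1}^n\varrho^{n-i}\bigl(\chi_\psi(j_i)-\chi_\psi(j_{i-1})\bigr).
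\]
Each of $\chi_\psi(j_1),\dots,\chi_\psi(j_n)$ has a coefficient of modulus at least one. By Lemma~\ref{lem:sum}, the conditional expectation of $\norm{a_n}$ tends to infinity. Fatou's lemma now shows that $\nu(w)<1$ almost surely.

Consequently, for any $\eta'>0$ there are $B$ and $\nu_1<1$ such that the event
\[
w_\vartheta\in\W,\qquad \nu(w_\vartheta)<\nu_1,\qquad \norm{a_\vartheta}<B
\]
eventually has probability at least $1-\eta'$. We work on this event, and stop the process when $w$ leaves $\W_1=\W\cap\{\nu\le(1+\nu_2)/2\}$.

\underline{Step 2:} \emph{Until it is stopped, $a$ stays bounded.}
On the compact set $\W_1$ the spectral radius of $J$ is bounded away from one, so $\norm{J^{n_0}}\le1/4$ there for some $n_0$. If $\norm{a_i}\le B'$, then \eqref{eq:slow} and \eqref{eq:fast} bound the next $n_0$ values of $a$ and give $\norm{a_{i+n_0}}\le B'/4+C+o(1)$, with $C$ independent of $B'$. Induction with $B'=\max\{B,2C+2\}$ proves the claim.

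\underline{Step 3:} \emph{Averaging.}
We use the standard block argument, cf.~\cite{KY}. By Step~2 and \eqref{eq:slow}, the stopped paths of $w$, interpolated in the rescaled time, are uniformly Lipschitz. Cut time into blocks of a fixed length $n$. On each block, $a$ differs by $o(1)$ from the solution $\tilde a$ of the error-free recursion \eqref{eq:fast}, with $w$ frozen at the start of the block.

The matrices $J^i$ decay geometrically and the chain mixes geometrically. Hence, conditionally on the past, the block mean of $\eps|\tilde a|$ converges in $L^1$ to $\alpha(w)$ as $n\to\infty$. This is uniform in $w\in\W_1$ and in the bounded initial state. We sum \eqref{eq:slow} over the blocks, let $\sigma\to0$, and then let $n\to\infty$. It follows that every weak limit of the stopped paths solves \eqref{eq:ode} up to the limiting stopping time.

By (i), these limits stay in $\{\nu\le\nu_2\}$. Leaving $\W$ has vanishing probability, and so, therefore, does stopping before time $t$. Since $\delta(t-\vartheta)\ge T$, condition (ii) gives $\dist(w_t,Z)\to0$ in probability on our event. As $a_t$ is bounded, $u_t=u(w_t)+o(1)$, and thus $x_t=x(w_t)+o(1)$. Finally, $\eta'$ was arbitrary.
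\end{proof}

\section{The Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume \emph{(N1)--(N4)}. There are $\eps_0>0$ and $C$ such that the following holds for all $\eps\le\eps_0$ and $\gamma\ge\eps^{-4}$. With $q_1=(\gamma-1)/(\gamma+1)$ and in the regime \eqref{eq:regime}, in the long run
\[
S(x_t)\le S(x^*)+C\eps,\qquad \norm{y_t-y^*}\le C\sqrt\eps,
\]
and, for every resource $m$,
\[
\bigl|\Lambda v_t^m-y^*_m\,c_m'(y^*_m)\bigr|\le C\sqrt\eps .
\]
\end{theorem}

\begin{proof}
We verify the hypotheses of Proposition~\ref{prop:avg}. Fix an admissible solution $w$, and evaluate all quantities at its frozen equilibrium. Put
\[
\Theta=\diag(\theta_r),\qquad \beta=R^T\alpha,\qquad \tau=b-R^Tu,\qquad \zeta=\tau-Ax=-\nabla S(x).
\]
The vectors $\tau$ and $\zeta$ are bounded, and the diagonal entries of $Q$ are $\asymp1$. We have $\eps\lesssim W_r\le\bar w$ and $\dot W=\beta-W$. Either $\tau_r=\theta_rW_r$, or $\tau_r<0$ and $\theta_r=k_r=0$. Hence
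\begin{equation}\label{eq:Dtau}
D\tau=x,\qquad \tau\le W .
\end{equation}
Also $k_rA_{rr}\le\nu<1$, so $k_r\lesssim1$.

\underline{Step 1:} \emph{The volatility is nearly fixed by the gain matrix.}
The matrix $H$ is self-adjoint for the inner product $\ip{z}{z'}=z\cdot Q^{-1}z'$. Let $\phi_i$ be an orthonormal eigenbasis, with eigenvalues $\lambda_i\in[0,1)$. Write $a=a(w)$ and $z=(I-H)|a|$. Then
\[
\ip{z}{z}\le\ip{|a|}{(I-H)|a|}\le\ip{a}{(I-H)a}=\sum_i(1-\lambda_i)\ip{\phi_i}{a}^2 .
\]
The second inequality holds because $RDR^T$ has non-negative entries. By \eqref{eq:amp} with $\psi=Q^{-1}\phi_i$, the right-hand side has expectation $O(1)$. Therefore
\begin{equation}\label{eq:fixed}
\norm{(I-H)\alpha}\lesssim\eps,
\end{equation}
however large $\alpha$ may be.

Next, let $\phi\ge0$ be any eigenvector for $\nu$ with $\ip{\phi}{\phi}=1$. Since $\ip{|a|}{\phi}\ge|\ip{a}{\phi}|$, estimate \eqref{eq:amp} and the bound following \eqref{eq:excite} give $\ip{\alpha}{\phi}\gtrsim\eps/\sqrt{1-\nu}$. Applying \eqref{eq:amp} to all the $\phi_i$ gives $\norm{\alpha}\lesssim\eps/\sqrt{1-\nu}$. Thus
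\begin{equation}\label{eq:size}
\ip{\alpha}{\phi}\asymp\norm{\alpha}\asymp\frac{\eps}{\sqrt{1-\nu}} .
\end{equation}

\underline{Step 2:} \emph{The motion of the equilibrium.}
Differentiating $x_r=d_r\theta_r^\gamma$ and using $\kappa\gamma=1$ yields $\kappa\dot x=-D(A\dot x+\Theta\dot W)$. Hence $\dot x=-\Gamma\Theta\dot W$, where
\[
\Gamma=(\kappa I+DA)^{-1}D=D^{1/2}\bigl(\kappa I+D^{1/2}AD^{1/2}\bigr)^{-1}D^{1/2}.
\]
This matrix is symmetric, $0\preceq\Gamma\preceq\gamma D$, and
\begin{equation}\label{eq:Gamma}
\kappa\Gamma+\Gamma AD=D .
\end{equation}

We claim that $\Gamma=O(1)$. For a constant $\eta\in(0,1)$, let $\mathcal I=\{r:\theta_r>1-\eta\}$. For $r\in\mathcal I$ we have $b_r=(R^T(u+w))_r-(1-\theta_r)W_r$. Any $z\in\ker R$ supported in $\mathcal I$ thus satisfies $|b\cdot z|\le\eta\bar w\norm{z}$. Up to scaling, there are finitely many $z$ of minimal support. By (N3), we can therefore fix $\eta$ so that the columns of $R$ indexed by $\mathcal I$ are always independent.

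For $r\notin\mathcal I$, we have $\gamma k_r\le C\gamma(1-\eta)^{\gamma-1}/\eps\le1$, because $1/\eps\le\gamma^{1/4}$ and $\eps_0$ is small. Now $\Gamma$ is supported on the coordinates with $k_r>0$, and there it is the inverse of $\kappa D^{-1}+A$. On those coordinates this matrix dominates $A+\diag(\mathbf 1_{r\notin\mathcal I})$, which is uniformly positive definite. The claim follows, and with it
\begin{equation}\label{eq:Gz}
\norm{\Gamma z}^2\lesssim z\cdot\Gamma z\le\gamma\,z\cdot Dz\qquad\text{for all }z.
\end{equation}

Since $\Gamma\Theta W=\Gamma\tau$, we have $\dot x=\Gamma\tau-\Gamma\beta+\Gamma(I-\Theta)\beta$. Apply \eqref{eq:Gamma} to $\tau$ and to $\beta$, using \eqref{eq:Dtau} and $AD\beta=R^TH\alpha$. This gives
\begin{equation}\label{eq:two-ids}
\Gamma\tau=x+\Gamma\zeta-\kappa\Gamma\tau,\qquad
\Gamma\beta=D\beta+\Gamma R^T(I-H)\alpha-\kappa\Gamma\beta .
\end{equation}
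On $[0,1]$ we have $\theta^{\gamma-1}(1-\theta)^2\le4/\gamma^2$. So \eqref{eq:Gz} gives
\[
\norm{\Gamma(I-\Theta)\beta}^2\lesssim\frac{\norm{\alpha}^2}{\gamma\eps}\le\eps^3\norm{\alpha}^2 .
\]
Together with \eqref{eq:fixed} and $\kappa\le\eps^4$, this proves
\begin{equation}\label{eq:xdot}
\dot x=x+\Gamma\zeta-D\beta+O(\err),\qquad\text{where }\err=\eps+\eps^{3/2}\norm{\alpha}.
\end{equation}

\underline{Step 3:} \emph{The boundary of stability repels.}
Since $D\beta\ge0$, equation \eqref{eq:xdot} bounds all $\dot x_r$ and $\dot y^m$ from above by $C(1+\eps^{3/2}\norm{\alpha})$. It also gives $\norm{\dot x}\lesssim1+\norm{\alpha}$. Where $\theta_r>0$,
\[
\dot k_r=\frac{(\gamma-1)d_r\theta_r^{\gamma-2}\dot\theta_r}{W_r}+k_r-\frac{k_r\beta_r}{W_r},
\]
and $\dot k_r=0$ where $\theta_r=0$. If $\theta_r\ge1/2$, write the first term as $(1-\kappa)\dot x_r/(\theta_rW_r)$ and use the upper bound on $\dot x_r$. If $0<\theta_r<1/2$, then $W_r\dot\theta_r=-(A\dot x)_r-\theta_r\dot W_r$ shows that the first term is $O(\gamma2^{-\gamma}\eps^{-2}(1+\norm{\alpha}))$. In all cases,
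\begin{equation}\label{eq:kdot}
\dot k_r\le C\bigl(\eps^{-1}+\eps^{1/2}\norm{\alpha}\bigr)-k_r\beta_r/\bar w .
\end{equation}

With $\Phi=R^T\phi$, the eigenvalue $\nu$ is the maximum of $\sum_rk_r\Phi_r^2/\ip{\phi}{\phi}$ over $\phi\ge0$ with $\norm{\phi}=1$. This quotient is $C^1$ in time. By Danskin's theorem, the right derivative $\dot\nu$ exists and equals the time derivative of the quotient at some maximiser. Rescale that maximiser so that $\ip{\phi}{\phi}=1$. By \eqref{eq:kdot} and $c_m''\ge0$,
\[
\dot\nu=\sum_r\dot k_r\Phi_r^2+\nu\sum_m\frac{c_m''\,\dot y^m}{(c_m')^2}\phi_m^2
\le C\bigl(\eps^{-1}+\eps^{1/2}\norm{\alpha}\bigr)-\frac1{\bar w}\sum_rk_r\beta_r\Phi_r^2 .
\]
We have $\sum_rk_r\beta_r\Phi_r=\ip{\alpha}{H\phi}=\nu\ip{\alpha}{\phi}$ and $\sum_rk_r\beta_r\lesssim\norm{\alpha}$. For $\nu\ge1/2$, the Cauchy--Schwarz inequality and \eqref{eq:size} give
\[
\sum_rk_r\beta_r\Phi_r^2\ge\frac{\nu^2\ip{\alpha}{\phi}^2}{\sum_rk_r\beta_r}\gtrsim\norm{\alpha}.
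\]
For small $\eps_0$, we conclude that
\[
\dot\nu\le\frac C\eps-\frac{\eps}{C\sqrt{1-\nu}}\qquad\text{whenever }\nu\ge1/2 .
\]
This is negative for $\nu$ close to one, so condition (i) holds.

\underline{Step 4:} \emph{A Lyapunov function.}
Let $G_1=S(x)-S(x^*)$. By convexity, and by strong convexity in $y$,
\begin{equation}\label{eq:convex}
\norm{y-y^*}^2\lesssim G_1\le(x^*-x)\cdot\zeta .
\end{equation}
From \eqref{eq:Dtau}, $\nu<1$ and \eqref{eq:fixed}, we obtain
\begin{align*}
\zeta\cdot x&=\tau\cdot(D-DAD)\tau\ge0,\\
\zeta\cdot D\beta&=x\cdot(\beta-AD\beta)=y\cdot(I-H)\alpha=O(\eps).
\end{align*}
In words, forgetting old volatility cannot raise the social cost while the loop is stable, and new volatility leaves the social cost almost unchanged. Indeed, by \eqref{eq:xdot},
\begin{equation}\label{eq:G1}
\dot G_1=-\zeta\cdot\dot x\le-\zeta\cdot\Gamma\zeta+O(\err).
\end{equation}

This is not yet enough, because $\Gamma$ hardly sees a class that has been priced off its route. We therefore also track the perceived costs $u+w$. Since $\dot u=QR\dot x$ and $QRD\beta=H\alpha$, equations \eqref{eq:fixed} and \eqref{eq:xdot} give
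\begin{equation}\label{eq:p}
\dot u+\dot w=Qy-w+QR\Gamma\zeta+O(\err).
\end{equation}
Let
\[
G_2=x^*\cdot(W-\tau)=y^*\cdot(u+w)-b\cdot x^*,
\]
which is non-negative by \eqref{eq:Dtau}. By \eqref{eq:p} and $Ax=\tau-\zeta$,
\[
\dot G_2=-G_2-x^*\cdot(\zeta-A\Gamma\zeta)+O(\err).
\]
The first identity in \eqref{eq:two-ids} says that $x-\Gamma Ax=\kappa\Gamma\tau$, so $x\cdot(\zeta-A\Gamma\zeta)=O(\kappa)$. We may thus replace $x^*$ by $x^*-x$ in the middle term. Using \eqref{eq:convex} and \eqref{eq:Gz},
\begin{align*}
\dot G_2&=-G_2-(x^*-x)\cdot\zeta+(y^*-y)\cdot QR\Gamma\zeta+O(\err)\\
&\le-G_2-\tfrac12G_1+C_1\,\zeta\cdot\Gamma\zeta+O(\err)
\end{align*}
for some constant $C_1\ge1$. By \eqref{eq:G1}, the bounded function $G=C_1G_1+G_2$ satisfies
\[
\dot G\le-\frac{G}{2C_1}+O(\err).
\]
As $\alpha=\dot w+w\ge0$, the integral of $\norm{\alpha}$ over any unit interval is at most $2\bar w$. The integral of $\err$ over such an interval is therefore $O(\eps)$. Gronwall's inequality gives $G\lesssim\eps$ from time $C\log(1/\eps)$ on. From then on, $G_1\lesssim\eps$ and $\norm{y-y^*}\lesssim\sqrt\eps$.

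\underline{Step 5:} \emph{The premiums are the tolls.}
After that time, \eqref{eq:G1} shows that $\zeta\cdot\Gamma\zeta$ has integral $O(\eps)$ over unit intervals. By \eqref{eq:Gz}, $\norm{\Gamma\zeta}$ has integral $O(\sqrt\eps)$. Let $w^*_m=y^*_mc_m'(y^*_m)$ and $z=u+w-c(y^*)-w^*$. Equation \eqref{eq:p} becomes
\[
\dot z=-z+O\bigl(\sqrt\eps+\norm{\Gamma\zeta}+\err\bigr).
\]
After a further time $C\log(1/\eps)$, we have $z=O(\sqrt\eps)$, and hence $\norm{w-w^*}\lesssim\sqrt\eps$.

Condition (ii) thus holds with
\[
Z=\bigl\{w\in\W:\ S(x(w))\le S(x^*)+C\eps,\ \norm{w-w^*}\le C\sqrt\eps\bigr\}.
\]
Proposition~\ref{prop:avg}, the continuity of $x(\cdot)$ on $\W$, and \eqref{eq:convex} complete the proof.
\end{proof}

\begin{remark}
Each resource computes its signal from its own past costs, and the tuning \eqref{eq:tune} depends only on the population. Alternative routes for one journey can be entered as separate classes, subject to \emph{(N2)} and \emph{(N3)}. The theorem then optimises the split between them too, although no individual agent compares two congestible routes.
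\end{remark}

\subsection{Two Resources and General Populations}

With two resources, we can drop both the power law and the tuning. For $x\in[0,1]$, write $\theta=F^{-1}(x)$ and put
\[
L(x)=\theta f(\theta),\qquad \Psi(x)=\Delta(x)+\kappa\,\Delta'(x)L(x).
\]
Let $x^W$ be the Wardrop equilibrium, that is, the zero of $\Delta$. Then $\Psi(0)<0$ and $\Psi>0$ on $[x^W,1]$.

\begin{theorem}\label{thm:two}
Assume \emph{(T1)} and \emph{(T2)}, and suppose that $\Psi$ has a unique zero $x^\circ$, with $\Psi'(x^\circ)>0$. (This holds if $\Delta$ is convex and $\theta f(\theta)$ is non-decreasing.) There is $C$ such that for every $\eps\in(0,1]$, in the regime \eqref{eq:regime}, in the long run
\[
|x_t-x^\circ|\le C\eps^2 .
\]
\end{theorem}

\begin{proof}
At a frozen equilibrium, $V=-\Delta(x)/\theta$, which has negative derivative in $x\in(0,x^W)$. Let $V^\circ>0$ be its value at $x^\circ$. Since $\nu=\kappa\Delta'(x)f(\theta)/V$, we have $1-\nu=\Psi(x)/\Delta(x)$. Thus $\nu<1$ exactly when $V>V^\circ$. For $V\in(V^\circ,\bar w]$, the load $x$ lies in a compact subset of $(0,x^W)$ independent of $\eps$, and
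\[
1-\nu\asymp x^\circ-x\asymp V-V^\circ .
\]
Every $Q\xi_j$ is a multiple of $QR=(c_1',-c_2')^T$, which is an eigenvector of $H$. So $a(w)=QR\,(R\cdot a(w))/\Delta'(x)$. By \eqref{eq:amp} with $\psi=R$,
\[
\dot V+V=\eps\,\frac{c_1'-c_2'}{c_1'+c_2'}\,\E|R\cdot a(w)|\asymp\frac{\eps}{\sqrt{V-V^\circ}} .
\]
Hence $\dot V>0$ when $V-V^\circ<\eps^2/C$, which gives (i). Also $\dot V\le-V^\circ/2$ when $V-V^\circ\ge C\eps^2$, which gives (ii) with $Z=\{w\in\W:0\le V-V^\circ\le C\eps^2\}$. Proposition~\ref{prop:avg} applies.
\end{proof}

\begin{corollary}\label{cor:opt}
In Theorem~\ref{thm:two}, let the costs be convex.
\begin{itemize}
\item[(a)] The limit $x^\circ$ is socially optimal if and only if
\[
\kappa\,\Delta'(x^\circ)L(x^\circ)=x^\circ c_1'(x^\circ)-(1-x^\circ)c_2'(1-x^\circ).
\]
\item[(b)] Fix $F$ and $q_1$. The limit is socially optimal for all convex $c_1$ and constant $c_2$ satisfying the hypotheses if and only if
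\[
F(\theta)=\theta^{(1+q_1)/(1-q_1)} .
\]
\item[(c)] Let $q_1=0$, and let $F\in C^2[0,1]$ have $f(0)>0$. Let $c_1(x)=c(dx)$ and $c_2\equiv b$, where $c$ is convex and $C^2$, $c'>0$ and $c(0)<b$. Here $d$ is the size of the pool of potential users. For large $d$, condition \emph{(T1)} and the condition on $\Psi$ hold, and the limiting load $dx^\circ$ is within $O(1/d)$ of the optimal load.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The function $S$ is convex, and $S'(x)=\Delta(x)+xc_1'(x)-(1-x)c_2'(1-x)$. Compare $S'(x^\circ)=0$ with $\Psi(x^\circ)=0$.

(b) For constant $c_2$, the condition in (a) is $\kappa L(x^\circ)=x^\circ$. It holds for $F=\theta^{1/\kappa}$. Conversely, fix $x_0\in(0,1)$, and take $c_1(x)=e^{nx}$ and $c_2\equiv\Xi(x_0)$, where $\Xi(x)=e^{nx}(1+\kappa nL(x))$. Then $\Psi=\Xi-\Xi(x_0)$.

For large $n$, condition (T1) holds, and $(\log\Xi)'\ge n-|L'|/L>0$ on a fixed neighbourhood of $x_0$. Outside that neighbourhood $\Xi\ne\Xi(x_0)$, because $1\le1+\kappa nL\le Cn$. Thus $x_0$ is the unique zero of $\Psi$, and it is simple. Optimality forces $\kappa L(x_0)=x_0$. As $x_0$ was arbitrary, $\kappa\theta f=F$ on $(0,1)$, and so $F=\theta^{1/\kappa}$.

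(c) For large $d$ we have $c(d)>b$, which gives (T1). All zeros of $\Psi$ lie below $x^W=O(1/d)$. There $L$ is increasing, so $\Psi'>0$, and $L(x)=x(1+O(1/d))$. Thus $z=dx^\circ$ solves $c(z)+zc'(z)(1+O(1/d))=b$. The optimal load solves $c(z)+zc'(z)=b$, and the left-hand side has derivative at least $2c'(0)$.
\end{proof}

Part (c) needs no tuning to the shape of the population. The authority reports yesterday's cost and the smoothed size of its daily changes.

\section{An Illustration}\label{sec:ill}

Consider Pigou's example, with $c_1(x)=x$ and $c_2\equiv b\in(0,1)$. The social cost is $b-x(b-x)$. It equals $b$ at the Wardrop equilibrium $x=b$, and $b-b^2/4$ at the optimum $x=b/2$. If only $u_t$ is broadcast, all agents act alike, and the social cost is never below $b$.

Now broadcast the volatility too, and let $F(\theta)=\theta^\gamma$ with $\gamma\ge1$. Theorem~\ref{thm:two} gives $x^\circ=b/(1+\kappa\gamma)$. In the limit, the scheme therefore closes the fraction
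\[
\frac{4\kappa\gamma}{(1+\kappa\gamma)^2}
\]
of the gap between equilibrium and optimum. Misjudging $\gamma$ by a factor of two still closes $8/9$ of it. For uniform risk attitudes the fraction is $1-q_1^2$, which is about $80\%$ at the value $q_1=0.45$ used in~\cite{EM}.

The edge of stability is also visible in an exact orbit at finite $\Lambda>1/b$. Take a constant population with uniform attitudes, $q_1=0$, and any $q_2$. Then
\[
x_t=\frac b2+\frac{(-1)^t}{2\Lambda},\qquad u_t=(x_{t-1},\,b),\qquad v_t=(1/\Lambda,\,0)
\]
is a trajectory, because the agents respond with $x_t=b-x_{t-1}$. Its social cost exceeds the optimum by $1/(4\Lambda^2)$. An oscillation of size $1/\Lambda$ sustains the whole toll, at a cost of second order.

\section{Related Work}\label{sec:related}

Two-parameter signalling was introduced by Mare\v{c}ek, Shorten and Yu~\cite{MSY1,MSY2} to counter the flapping that scalar signals cause. In~\cite{MSY3}, they choose the signal to minimise the next-step social cost, using known cost functions. The scheme \eqref{eq:uv}, the Markovian population and the question of optimality come from~\cite{EM}. The convergence arguments in~\cite{EM,MSY2} rest on contraction for costs with small Lipschitz constants, and do not locate the limit. We do not use them.

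It is known that caution can reduce congestion at equilibrium. The closest result is that of Meir and Parkes~\cite{MP}: for affine costs, agents who guard against a doubling of the load play the social optimum. Other static effects of risk aversion are studied in~\cite{NS,YN}, and the use of signals to exploit a behavioural bias or bounded rationality in~\cite{Brown,ML}. In these works, the uncertainty or the bias is specified by the model or the planner. Here the uncertainty is generated by the closed loop, and the level it settles at is asymptotically independent of the exogenous fluctuations and of the scale of risk aversion. Information design, as in~\cite{GHKK}, relies on a state of nature that only the authority observes, which our authority lacks. Optimal tolls for heterogeneous or adaptive users~\cite{CDR,Sandholm} rely on payments.

The idea that slow adaptation can hold a system at the edge of stability is not new. It appears in control and biology~\cite{MS,PP}, and in economics, for which see the survey~\cite{Bouchaud}. Adaptive gradient methods, which also react to a smoothed size of fluctuations, behave in this way~\cite{Cohen1}. Their time-averaged motion is derived informally in~\cite{Cohen2}, and \eqref{eq:ode} plays a similar role here. Risk-averse reactions to self-generated price fluctuations appear in the cobweb model of~\cite{Boussard}. In routing and in real-time pricing, instability has mostly been studied as a source of loss~\cite{CFMP,RDM}. To our knowledge, the identification of the critical premium with the Pigouvian toll is new, as is the global analysis for networks.

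\section{Conclusions and Future Work}\label{sec:concl}

In the regime \eqref{eq:regime}, and under the assumptions of Section~\ref{sec:mod}, we have obtained:
\begin{itemize}
\item concentration near the social optimum from every initial condition, in networks with fixed routes, power-law populations of large exponent and matching smoothing;
\item the identification, in those networks, of each resource's premium with its Pigouvian toll;
\item for two resources under a single-crossing condition, an explicit limit and exact conditions for its optimality.
\end{itemize}

These bounds constrain every limit point of the law of the state. We do not claim that this law converges at fixed $\sigma$. Nor do the results cover the simulations in~\cite{EM}, where $q_2=0.5$ and the populations differ by amounts of order one.

The main open case is that of agents who compare three or more congestible options at every step. The gain matrix then has entries of both signs, and Step~1 of the proof of Theorem~\ref{thm:main} fails. It would also be useful to learn $\gamma$ from the observed oscillations, to treat fixed $\Lambda$, and to find the tolls generated by the variance and value-at-risk signals suggested in~\cite{EM}.

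\appendix
\section{The Auxiliary Lemmas}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:sum}}

We may assume $\osc\chi=1$. The covariance of $\chi(j_i)$ and $\chi(j_{i'})$ has modulus at most $(1-p)^{|i-i'|}$, which gives the bound on the variance.

For the lower bound, either the even or the odd indices in $\{1,\dots,n\}$ carry at least half of $\Sigma^2$. Condition on the states at all other times in $\{0,\dots,n+1\}$. The remaining states are then independent, and each takes every value with probability at least $p^2$. Conditionally, $X=z+X_0$, where $z$ is constant and $X_0$ is a sum of independent centred terms with $\E X_0^2\gtrsim\Sigma^2$ and $\E X_0^4\lesssim\Sigma^4$. H\"older's inequality gives
\[
\E|X_0|\ge(\E X_0^2)^{3/2}(\E X_0^4)^{-1/2}\gtrsim\Sigma .
\]
Finally, $\E|X_0|\le\E|X|+|z|\le2\,\E|X|$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

Put $g=\Lambda\delta$, so that $g\to0$ and $w_{t+1}=(1-\delta)w_t+g|e_t|$. We take $\sigma$ so small that $g\le1-q$. Loads are bounded. Hence, after a deterministic time, $e_t=O(1)$, $w_t=O(\Lambda)$, and each step of $w$ is $O(g)$. All times below are later than that.

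For $t_1\le t$ and a scalar sequence $(z_i)$, write
\[
[z_i]=g\sum_{i=t_1}^{t-1}(1-\delta)^{t-1-i}|z_i| .
\]
Then $w_t^m=(1-\delta)^{t-t_1}w_{t_1}^m+[e_i^m]$. If $z_i=O(1)$, then $[z_{i-1}]=[z_i]+O(g)$.

\underline{Step 1:} \emph{For two resources, $V$ controls $w$.}
Fix $t_1$, let $t$ be large, and put $X=[x_i-x_{i-1}]$. By \eqref{eq:e},
\[
\frac{\min c_m'}{1+q}\,X-O(g)\le w_t^m\le\frac{\max c_m'}{1-q}\,X+O(g).
\]
By (T1), it follows that
\begin{equation}\label{eq:Vw}
V_t\ge\norm{w_t}/C-Cg .
\end{equation}

\underline{Step 2:} \emph{The upper bound.}
Write $Y_i=Y(u_i,w_i)$. There is a constant $\rho$ such that, whenever $w_{i-1}^m\ge\rho$ and $w_i^m\ge\rho$,
\begin{equation}\label{eq:lip}
|c_m(Y_i^m)-c_m(Y_{i-1}^m)|\le\frac{\norm{u_i-u_{i-1}}+\norm{w_i-w_{i-1}}}{6M}.
\end{equation}
For two resources, this holds because $V\gtrsim\rho$ by \eqref{eq:Vw}, and there $Y$ has Lipschitz constant $O(1/\rho)$. In a network, every class using $m$ has $W_r\ge\rho$ and $\theta_r\le b_r/\rho\le1/2$. The partial derivatives of $d_r\theta_r^\gamma$ are then at most $d_r\gamma2^{1-\gamma}/\rho\le d_r/\rho$ in modulus, uniformly in $\gamma$.

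Put $\hat e_i=c_m(Y_i^m)-u_i^m=e_i^m+O(\sigma)$. Then
\[
\hat e_i=q\hat e_{i-1}+c_m(Y_i^m)-c_m(Y_{i-1}^m)+(1-q)O(\sigma).
\]
Where \eqref{eq:lip} applies, this gives
\begin{equation}\label{eq:ehat}
|\hat e_i|\le q|\hat e_{i-1}|+C(1-q)\sigma+\frac{(1-q+g)\norm{e_{i-1}}+\delta\norm{w_{i-1}}}{6M}.
\end{equation}

Let $B<\infty$ be one plus the upper limit, as $t\to\infty$, of the maximum of $\norm{w_t}$ over all population sequences. Choose $t_*$ so that $\norm{w_t}\le B$ surely for $t\ge t_*-1$. Given $t\ge t_*$, let $t_1$ be the last time in $[t_*,t]$ with $w^m\le\rho+1$, or $t_1=t_*$ if there is none. Since the steps of $w$ are $O(g)$, inequality \eqref{eq:ehat} holds for $t_1\le i<t$.

Apply $[\,\cdot\,]$ to \eqref{eq:ehat}, using $[\sigma]\le\eps$, $[\norm{e_i}]\le B$ and $[\delta\norm{w_{i-1}}]\le gB$. This yields
\[
(1-q)[\hat e_i]\le Cg+C(1-q)+\frac{(1-q+2g)B}{6M}.
\]
As $g\le1-q$, we get $[e_i^m]\le C+B/(2M)$, and therefore
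\[
w_t^m\le\rho+1+(1-\delta)^{t-t_*}B+C+\frac B{2M}.
\]
Summing over $m$ and letting $t\to\infty$ gives $B\le C+B/2$. Thus $B$ is at most a constant $\bar w$.

\underline{Step 3:} \emph{The lower bound.}
The signal at time $i$ is determined by $j_0,\dots,j_{i-1}$. In a network, (N1) and (N4) show that populations 1 and 2 would respond to it with costs on resource $m$ that differ by $\gtrsim\sigma$. Hence $|e_i^m|\ge\sigma/C$ with conditional probability at least $p$. By Azuma's inequality, this happens at least $p/(4\delta)$ times in the $\lfloor1/\delta\rfloor$ steps before $t$, except with probability $e^{-1/(C\delta)}$. Each occurrence contributes $\gtrsim g\sigma=\delta\eps$ to $w_t^m$. So $w_t^m\gtrsim\eps$, and we take a union bound over $m$.

For two resources, fix a constant $\eta>0$ with $3\eta<\min\{-\Delta(0),\Delta(1)\}$. We claim that the event
\begin{equation}\label{eq:event}
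\norm{w_i}>\eta\quad\text{or}\quad\norm{e_i}\ge\sigma/C
\end{equation}
has conditional probability at least $p$. We may suppose that $\norm{w_i}\le\eta$ and that population 1 would give $\norm{e_i}\le\eta$. Its load $x$ then satisfies $|\Delta(x)-(u_i^1-u_i^2)|\le\eta$.

If $|u_i^1-u_i^2|>\eta$, all agents would choose the resource with the smaller $u$. Then $\Delta(x)$ and $u_i^1-u_i^2$ would have opposite signs, which is a contradiction. So $|\Delta(x)|\le2\eta$, and $x$ is bounded away from $0$ and $1$. It follows that $V_i\ne0$, and that the attitude at which agents are indifferent lies in a fixed compact subset of $(0,1)$. By (T2), some two populations then give costs on resource 1 that differ by $\gtrsim\sigma$. This proves the claim.

If the first alternative in \eqref{eq:event} occurs in the $\lfloor1/\delta\rfloor$ steps before $t$, then $\norm{w_t}\ge\eta/4$. Otherwise we count occurrences of \eqref{eq:event} as before. In either case $\norm{w_t}\gtrsim\eps$, except with probability $e^{-1/(C\delta)}$. For small $\sigma$, inequality \eqref{eq:Vw} then gives $V_t\gtrsim\eps$. \qed

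\end{document}
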